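\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tU}{\widetilde U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Dimension-free Kernel Smoothing and Discriminant Analysis with Totally Positive Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the location model for mixed data, the law of $p$ Gaussian variables changes over the $2^d$ cells formed by $d$ binary variables, and almost all cells are empty. We ask when smoothing in Hamming distance can succeed with a sample size $n$ that does not depend on $d$. Under strong dependence the usual kernel smoother can fail at every bandwidth. We evaluate it at a randomly perturbed cell and prove that the result is universal: in any permutation-invariant regression model with bounded responses, if some estimator with Lipschitz output is consistent uniformly in $d$, then so is this one. For bounded Lipschitz functions its mean squared error is $O(1/\log n)$ under every totally positive (MTP$_2$) law. Uniform consistency extends to all laws within relative entropy $H_n$ of this class if and only if $H_n=o(\log n)$. If one class is totally positive and the discriminant coefficients are smooth and $\ell_1$-bounded, the Bayes risk is approached whenever $\log p=o(n)$, whatever $d$ is. We also prove that totally positive laws of bounded susceptibility are determined in transport distance by marginals of bounded order. For mixtures of boundedly many such laws, low-order interactions compete with every smooth intercept from $O(\log(p+d))$ observations, and order $\log d$ is necessary.
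\end{abstract}

\section{Introduction}

Suppose that a subject described by continuous and binary measurements is to be assigned to one of two classes. The binary measurements are often both numerous and strongly dependent:
\begin{itemize}
\item Indicators of symptoms and complications tend to be switched on together as a disease becomes more severe.
\item Answers to test items share latent traits, and may also affect one another directly.
\end{itemize}
Jiang, Leng, Wang, Yang and Yu \cite{J} proposed to smooth over the cells of such variables with a kernel in Hamming distance. Their theory requires weak dependence, and it takes the vanishing of the smoothing bias as an assumption. This leaves a basic question open: for which laws of the binary variables can smoothness make up for empty cells?

A simple example shows the difficulty. Let the coordinates of $U$ be independent given a common success probability, which is $0.1$ or $0.3$ with equal chance. A vector of the second type disagrees with another of its own type in $42\%$ of the coordinates, and with one of the first type in only $34\%$. Its nearest neighbours are all of the wrong type. Kernel smoothing therefore fails at every bandwidth, although there are essentially only two parameters; see Section \ref{example}.

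\smallskip\noindent
\textbf{The setup}. We observe $n$ independent copies of $(Z,U,L)$, where $Z\in\mathbb R^p$, $U\in\{0,1\}^d$ and $L\in\{1,2\}$. Class $\ell$ has prior probability $\pi_\ell$ and cell probabilities $P_\ell$, and $P=\pi_1P_1+\pi_2P_2$. In the location model \cite{OT,Kr}, $Z$ has law $N(\mu_\ell(u),\Sigma(u))$ given $U=u$ and $L=\ell$. With the convention $z_0=1$, the posterior log odds of class 1 are
\begin{equation}\label{bayes}
D(z,u)=\eta(u)+\sum_{j=0}^p\beta_j(u)z_j,\qquad \eta(u)=\log\frac{\pi_1P_1(u)}{\pi_2P_2(u)} .
\end{equation}
Here $\beta=(\beta_1,\dots,\beta_p)^\top=\Sigma^{-1}(\mu_1-\mu_2)$ and $\beta_0=-\beta^\top(\mu_1+\mu_2)/2$.

Smoothness is measured in the normalized Hamming distance $\rho(u,v)=|u-v|_1/d$. Let $\|f\|_*$ be the larger of $\max|f|$ and the Lipschitz constant of $f$ for $\rho$. Smoothness alone is not enough: if $P$ is spread over exponentially many well separated cells, a smooth function can take unrelated values on them.

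\smallskip\noindent
\textbf{A totally positive location model}. A law $Q$ on $\{0,1\}^d$ is MTP$_2$ if
\[
Q(u\vee v)\,Q(u\wedge v)\ge Q(u)\,Q(v)\quad\text{for all }u,v,
\]
with coordinatewise maxima and minima. We call $Q$ \emph{totally positive} if it is MTP$_2$ after the labels 0 and 1 are exchanged in some coordinates, which need not be known. Examples are monotone one-factor item response models, the example above, and ferromagnetic Ising models with arbitrary hidden variables at any temperature \cite{KR,LUZ}. The condition limits neither the strength nor the order of the interactions.

\smallskip\noindent
\textbf{Estimation}. Up to a constant, the kernel $\exp\{-\rho(u,v)/h\}$ is the probability of obtaining $v$ from $u$ by flipping coordinates independently. We carry out these flips on the new observation and apply the usual smoother at the perturbed cell. The kernel weights then become exact posterior weights. We use the same device for a local logistic fit of \eqref{bayes}. For classes that do not overlap, we use a logistic fit with low-order interactions.

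\smallskip\noindent
\textbf{Contributions}. There are three main results.

First, the randomized smoother decides whether dimension-free smoothing is possible at all. Take any permutation-invariant regression model with bounded responses and arbitrary dependence among the covariates. If some estimator with Lipschitz output is consistent uniformly in $d$, then so is the randomized smoother with one prescribed bandwidth (Theorem \ref{univ}).

Second, total positivity makes it possible. For $\|m\|_*\le1$ the squared bias is at most $dh^2$ under every totally positive law, and the risk is $O(1/\log n)$ for all $d$ (Theorems \ref{bochner} and \ref{rates}). We find the exact order of the departure from total positivity, in relative entropy, that can be tolerated. For smooth $\ell_1$-bounded coefficients this gives Bayes consistency with no condition on $d$ (Theorem \ref{mcr}(i)).

Third, we treat laws whose absolute covariances have bounded average row sum. Two such totally positive laws that are far apart in transport distance must differ in a marginal of bounded order (Theorem \ref{fd}). Under bounded mixtures of them, every smooth function is close to a function of boundedly many variables. This yields a classifier that needs $O(\log(p+d))$ observations and competes with the best smooth intercept (Theorem \ref{mcr}(ii)). Proposition \ref{neg} shows that neither the factor $\log d$ nor the covariance bound in Theorem \ref{fd} can be removed.

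\smallskip\noindent
\textbf{Prior work}. The kernel is that of Aitchison and Aitken \cite{AA}. Following \cite{HL}, Jiang et al.\ analyse it through small ball probabilities and require $dh^2\gtrsim\log(d+n)$. Our bandwidth is smaller, with $dh^2\asymp1/\log n$. Their bounds are uniform over a small Hamming ball, while ours are averaged over cells. Biau \cite{Bi} obtains minimax rates on the cube in terms of Fourier degree; these deteriorate as $d$ grows. Recent polynomial approximation and influence theorems for dependent binary variables \cite{CGMV,CCZ} need high-temperature conditions. Total positivity is known to regularize high-dimensional Gaussian models \cite{SGJ}, and it allows structure learning in bounded-degree ferromagnets with hidden variables \cite{BKM}. We know of no earlier dimension-free regression bound over all totally positive binary laws.

Several ingredients are borrowed. The distortion of distances in the example is familiar from \cite{HMN}. Averaging over perturbed inputs is used for robustness in \cite{CRK}, and our variance bound is an importance sampling calculation \cite{APSS}. The symmetrization in Theorem \ref{univ} is in the spirit of \cite{BY}; universality within a family of kernels on the cube is studied in \cite{KL}. The bias bound combines Newman's comparison \cite{Ne} with the linear bound on posterior variances used in \cite{EM}. The sequential sampler and its influences appear in \cite{GG,DRT}. The notion of determination by finite marginals is Ornstein's \cite{Or}. Our proof of it uses Friedgut's junta inequality \cite{Fr} and imitates the passage from uniqueness in law to pathwise uniqueness \cite{En}.

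\smallskip\noindent
\textbf{Content of the paper}. Section 2 defines the estimators and Section 3 states the results. Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Totally Positive Location Model: Estimation}

\subsection{Smoothing at a randomized cell}

For a bandwidth $h>0$ put
\[
\theta=\frac1{1+e^{1/(dh)}},\qquad \lambda=1-2\theta=\tanh\frac1{2dh},\qquad
K_h(u,v)=\theta^{|u-v|_1}(1-\theta)^{d-|u-v|_1}.
\]
Then $K_h(u,v)\propto\exp\{-\rho(u,v)/h\}$. Let $\tU$ be obtained from $U$ by flipping each coordinate independently with probability $\theta$.

Consider first a scalar response $X$ with $m(u)=E(X\mid U=u)$, and independent copies $(U_i,X_i)$, $i\le n$. The usual smoother and the \emph{randomized smoother} are
\[
\tilde m(v)=\frac{\sum_iK_h(U_i,v)X_i}{\sum_iK_h(U_i,v)},\qquad
\hat m(u)=\sum_vK_h(u,v)\,\tilde m(v).
\]
Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions of $u$ are taken under the law $P$ of $U$. The role of the squared bias is played by
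\[
\kappa(h)=E\Var\{m(U)\mid\tU\}.
\]

\begin{proposition}\label{risk}
Let $P$ be arbitrary, $|m|\le1$ and $\Var(X\mid U)\le1$. Then
\[
E\|\hat m-m\|_2^2\le E\{\tilde m(\tU)-m(U)\}^2\le\kappa(h)+\frac{15}{\sqrt n}\exp\Big(\frac1{8dh^2}\Big).
\]
For $n\ge2$ and $h=h_n:=(2d\log n)^{-1/2}$, the last term equals $15n^{-1/4}$.
\end{proposition}

No small ball probability enters. A single perturbation already attains the bound, so a prediction costs $O(nd)$ operations.

\subsection{Estimation of the discriminant function}

Let $l(t,L)=\log(1+e^t)-tI(L=1)$ and fix a bound $B$. From now on $Z$ includes the coordinate $Z_0=1$. The first rule is a local logistic fit at the randomized cell:
\[
\hat b(v)\in\argmin_{|b|_1\le2B}\sum_iK_h(U_i,v)\,l(b^\top Z_i,L_i),\qquad
\hat D_1(z,u)=\sum_vK_h(u,v)\,\hat b(v)^\top z .
\]
The second rule $\hat D_2$ minimizes $\sum_il(f(Z_i,U_i),L_i)$ over the functions
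\[
f(z,u)=\sum_{j=0}^p\sum_{|J|\le k}c_{j,J}\,z_j\prod_{t\in J}u_t,\qquad\sum_{j,J}|c_{j,J}|\le3^{k+1}B .
\]
Both problems are convex, and the second has polynomial size for fixed $k$. Each rule chooses class 1 when it is positive.

\section{Theoretical Results}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $p$ or $d$.

\subsection{Universality of the randomized smoother}

A \emph{model} $\cM$ is a set of joint laws of $(U,X)$ with $|X|\le1$. Its members may have different dimensions $d$.

\begin{theorem}\label{univ}
Let $\cM$ be closed under permutations of the coordinates of $U$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there are $n_0$, $\Lambda$ and an estimator based on $n_0$ observations whose output is always $\Lambda$-Lipschitz and whose mean squared error is at most $\epsilon$ throughout $\cM$.
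\item[(b)] $\sup_{\cM}\kappa(t/\sqrt d)\to0$ as $t\to0$.
\item[(c)] With bandwidth $h_n$, $\sup_{\cM}E\|\hat m-m\|_2^2\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}

Statement (b) is a form of Bochner's lemma, and it is both necessary and sufficient. The estimator in (a) may be designed for $\cM$ and may be of any computational cost, whereas $\hat m$ does not depend on $\cM$.

\subsection{Consistency under total positivity}

Let $H(P)$ be the minimum of $\KL(P\|Q)$ over all totally positive laws $Q$.

\begin{theorem}\label{bochner}
Let $\|m\|_*\le1$.
\begin{itemize}
\item[(i)] If $P$ is totally positive, then $\kappa(h)\le dh^2$ for all $d$ and $h$.
\item[(ii)] For arbitrary $P$ and $dh\ge1/2$, $\kappa(h)\le320\{1+H(P)\}\,dh^2$.
\end{itemize}
\end{theorem}

In particular, under every totally positive law and in every dimension,
\[
E\|\hat m-m\|_2^2\le\frac1{2\log n}+15n^{-1/4}.
\]

When using part (ii) we arrange that $d\ge\log n$, so that $dh_n\ge1/2$. If $d$ is smaller, each variable is first repeated $\lceil\log n\rceil$ times. This preserves $\rho$, total positivity and relative entropies, and $m$ extends to the larger cube with the same norm. We adopt this convention in Theorems \ref{rates} and \ref{mcr}(i).

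Let $\cM(H)$ consist of all laws, in all dimensions, with $|X|\le1$, $\|m\|_*\le1$ and $H(P)\le H$.

\begin{theorem}\label{rates}
Let $n\ge3$.
\begin{itemize}
\item[(i)] With bandwidth $h_n$, $\sup_{\cM(H)}E\|\hat m-m\|_2^2\le C(1+H)/\log n$.
\item[(ii)] An estimator that is uniformly consistent over $\cM(H_n)$ exists if and only if $H_n=o(\log n)$.
\item[(iii)] If the estimator $\check m$ is allowed to use $P$, then
\[
\frac c{\log n}\le\inf_{\check m}\sup_{\cM(0)}E\|\check m-m\|_1\le\frac{C(\log\log n)^2}{\log n}.
\]
\end{itemize}
\end{theorem}

A logarithmic rate is thus unavoidable over this class. For unknown $P$ the theorem places the minimax $L^1$ risk between the orders $(\log n)^{-1}$ and $(\log n)^{-1/2}$. We have not closed this gap.

\subsection{Sufficiency of low-order interactions}

A mixture of totally positive laws need not be totally positive. This matters when the two classes occupy different parts of the cube. To handle mixtures we must be able to tell their components apart. Define the transport distance and the \emph{susceptibility} by
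\[
T(P,P')=\min E\rho(U,U'),\qquad\chi(P)=\frac1d\sum_{i,j}|\Cov(U_i,U_j)|,
\]
where the minimum is over couplings. Equivalently, $T(P,P')$ is the largest difference between the two means of a 1-Lipschitz function. For totally positive $P$ we have $\chi(P)=\max_u\Var(|U-u|_1)/d$. A bound on it is the second moment part of Condition (C1) in \cite{J}.

\begin{theorem}\label{fd}
Fix $\epsilon\in(0,1)$, $\chi>0$ and an integer $M$.
\begin{itemize}
\item[(i)] There are $k$ and $\delta>0$, depending only on $\epsilon$ and $\chi$, with the following property. Let $P,P'$ be totally positive with susceptibility at most $\chi$. If their marginals on every set of at most $k$ coordinates are within $\delta$ in total variation, then $T(P,P')\le\epsilon$.
\item[(ii)] There is $k=k(\epsilon,\chi,M)$ with the following property. Let $P$ be a mixture of $M$ totally positive laws with susceptibility at most $\chi$, and let $\|f\|_*\le1$. Then $\|f-g\|_2\le\epsilon$ for some function $g$ of at most $k$ coordinates with $|g|\le1$.
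\end{itemize}
\end{theorem}

The laws may have interactions of all orders, and each may use its own coding of the variables. For these laws, part (ii) justifies the practice of keeping only low-order terms in binary variables.

\subsection{Misclassification rate}

Let $R(f)$ be the misclassification rate of the rule $f>0$, let $R^*=R(D)$, and put $\cL(f)=El(f,L)$. We use the following conditions.
\begin{itemize}
\item[(C1).] $\sum_{j=0}^p\|\beta_j\|_*\le B$. Also $|\mu_{\ell j}(u)|\le1$ and $\Sigma_{jj}(u)\le1$ for all $\ell,j,u$.
\item[(C2).] $\|\eta\|_*\le B$, and at least one of $P_1,P_2,P$ is totally positive.
\item[(C3).] Each of $P_1,P_2$ is a mixture of at most $M$ totally positive laws with susceptibility at most $\chi$.
\end{itemize}
Condition (C1) asks for smoothness of the discriminant coefficients only, not of the means or covariances. Condition (C2) allows dependence of any strength but makes the classes overlap. Condition (C3) allows separated classes and a rough or infinite $\eta$. In that case we compare with the best smooth plus linear intercept, whose excess loss is
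\[
\zeta=\min\{\cL(g+A^\top u):\ \|g\|_*\le B,\ |A|_1\le B\}-\cL(\eta).
\]
This quantity depends only on the law of $(U,L)$.

\begin{theorem}\label{mcr}
Let $n_p=n/\log(2p+2)\ge2$.
\begin{itemize}
\item[(i)] Under (C1) and (C2), with $h=(2d\log n_p)^{-1/2}$ and $C$ depending only on $B$,
\[
ER(\hat D_1)-R^*\le C(\log n_p)^{-1/2}\quad\text{for every }d .
\]
\item[(ii)] Under (C1) and (C3), for every $\epsilon>0$ there are $k$ and $C$, depending only on $\epsilon,B,M,\chi$, such that $n\ge C\log(p+d)$ implies
\[
ER(\hat D_2)-R^*\le\sqrt{2\zeta}+\epsilon .
\]
\end{itemize}
\end{theorem}

We have $\zeta=0$ if $\eta$ is smooth or is linear with bounded $\ell_1$ norm. Separated classes also have small $\zeta$. Indeed, let $M=1$ and $T(P_1,P_2)\ge\gamma$. Choose $f$ with $\|f\|_*\le1$ and $E_{P_1}f=-E_{P_2}f\ge\gamma/2$. Its variance in each class is at most $\chi/d$ by Lemma \ref{newman}, so
\[
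\zeta\le\cL(Bf)\le e^{-B\gamma/2}+B\sqrt{\chi/d},\qquad R^*\le\cL(Bf)/\log2 .
\]
For large $d$, such classes can therefore be discriminated with any prescribed error from $O(\log d)$ observations of the binary variables. The next result shows the limits of this conclusion.

\begin{proposition}\label{neg}
\leavevmode
\begin{itemize}
\item[(i)] Let $d$ be a multiple of 4, $\pi_1=\pi_2$, and let $Z$ be uninformative. Every classifier has expected error at least $1/2-2(2^n/d)^{1/2}$ for some totally positive $P_1,P_2$ with susceptibility at most 1 and $T(P_1,P_2)\ge1/16$.
\item[(ii)] There is $c>0$ such that, for all $k$ and $\delta>0$, some totally positive $P,P'$ have all marginals of order $k$ within $\delta$ in total variation and satisfy $T(P,P')\ge c$.
\end{itemize}
\end{proposition}

\section{Discussion}

Whether Hamming smoothing can work uniformly in $d$ is decided by how well the target can be predicted from a very noisy copy of the cell. Under total positivity, no 1-Lipschitz function is harder to predict than the proportion of ones, and that proportion is always easy to predict. This is why the number of cells disappears from the bounds.

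Several questions remain. The exact exponent of $\log n$ for unknown totally positive $P$ is open. Theorem \ref{univ} is qualitative: its proof gives the smoother a sample size doubly exponential in $n_0$. The order $k$ in Theorem \ref{fd} is also very large, so the results do not settle practical performance, and we report no numerical study. Finally, Proposition \ref{neg}(ii) rules out rules based on boundedly many variables when the susceptibility is unbounded. We do not know whether some other rule can discriminate any two separated totally positive classes from polylogarithmically many observations.

\section{Appendix: Technical Lemmas and Proofs}

Write $\bar u=|u|_1/d$. We use two standard facts \cite{FKG,KR}. Products and marginals of MTP$_2$ functions are MTP$_2$. Under an MTP$_2$ law, any two increasing functions have nonnegative covariance (the FKG inequality). Since $K_h$ is MTP$_2$ in $(u,v)$, the first fact shows that if $U$ is MTP$_2$, then so are $\tU$ and the law of $U$ given $\tU$. Recoding preserves $\rho$ and $K_h$, so a single totally positive law may be assumed MTP$_2$. We also note that
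\begin{equation}\label{noise}
\frac{\theta(1-\theta)}{\lambda^2}=\frac1{4\sinh^2\{1/(2dh)\}}\le d^2h^2 .
\end{equation}

\subsection{An illustrative example}\label{example}

Take the mixture in the Introduction and $X=m(U)=\bar U$. Let $n\to\infty$ with $\log n=o(d)$, and suppose that the new point is of the second type. By Hoeffding's inequality and a union bound, the following hold with probability tending to one. A fraction $1/2+o(1)$ of the sample is of each type. Points of the first type have response $0.1+o(1)$ and distance $0.34+o(1)$ from the new point. Points of the second type have response $0.3+o(1)$ and distance $0.42+o(1)$. For every $h$ the first type then receives total weight at least $1/2-o(1)$. So the estimate is at most $0.2+o(1)$, while the target is $0.3+o(1)$. Hence $E\|\tilde m-m\|_2^2\ge1/200-o(1)$, however $h$ is chosen.

\subsection{Proof of Proposition \ref{risk}}

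Put $q(v)=EK_h(U,v)$, $w(u,v)=K_h(u,v)/q(v)$ and $S(v)=Ew(U,v)^2$.

\begin{lemma}\label{weights}
For every $P$, $E\,S(\tU)^{1/2}\le\exp\{1/(8dh^2)\}$.
\end{lemma}
\begin{proof}
For each $u$ we have $\sum_vK_h(u,v)^2=\{(1+\lambda^2)/2\}^d$. By the Cauchy--Schwarz inequality,
\[
\sum_vq(v)S(v)^{1/2}=\sum_v\{EK_h(U,v)^2\}^{1/2}\le(1+\lambda^2)^{d/2}.
\]
Now use $\lambda\le1/(2dh)$.
\end{proof}

The first inequality of the proposition is Jensen's. Let $m_h(v)=E\{m(U)\mid\tU=v\}$. The sample is independent of $(U,\tU)$, so
\[
E\{\tilde m(\tU)-m(U)\}^2=\kappa(h)+E\{\tilde m(\tU)-m_h(\tU)\}^2 .
\]
Fix $v$ and let $w_i=w(U_i,v)$, with average $\bar w$. We have $Ew_i=1$, $Ew_i\{X_i-m_h(v)\}=0$ and $E[\{X_i-m_h(v)\}^2\mid U_i]\le5$. On the event $\bar w\ge1/2$,
\[
\{\tilde m(v)-m_h(v)\}^2\le4\Big[\frac1n\sum_iw_i\{X_i-m_h(v)\}\Big]^2,
\]
and the right side has mean at most $20S(v)/n$. The complementary event has probability at most $4S(v)/n$. Given $U_1,\dots,U_n$, the mean squared error is always at most 5, by convexity. Therefore
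\[
E\{\tilde m(v)-m_h(v)\}^2\le\min\{5,40S(v)/n\}\le15\{S(v)/n\}^{1/2},
\]
and Lemma \ref{weights} completes the proof. \qed

\subsection{Proof of Theorem \ref{univ}}

Proposition \ref{risk} shows that (b) implies (c).

Assume (c). The relative entropy between $K_h(u,\cdot)$ and $K_h(u',\cdot)$ is $|u-u'|_1\lambda/(dh)\le\rho(u,u')/(2dh^2)$. As $|\tilde m|\le1$, Pinsker's inequality gives
\[
|\hat m(u)-\hat m(u')|\le\{\rho(u,u')/(dh^2)\}^{1/2}.
\]
Hence the $\Lambda$-Lipschitz function $u\mapsto\min_{u'}\{\hat m(u')+\Lambda\rho(u,u')\}$ is uniformly within $1/(4\Lambda dh^2)$ of $\hat m$. Since $dh_n^2$ does not depend on $d$, (a) follows.

Assume (a). Apply a permutation of the coordinates to both the sample and the argument of the estimator, and average over all permutations and any internal randomness. The resulting estimator $\check m$ is $\Lambda$-Lipschitz. Its risk is at most $\epsilon$, by convexity and the invariance of $\cM$.

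Put two coordinates in the same group if they agree in every training vector. There are at most $2^{n_0}$ groups $G$. Permutations within groups fix the sample, so $\check m(u)$ depends on $u$ only through the counts $N_G(u)=\sum_{j\in G}u_j$. Aligning two vectors within each group shows that
\[
|\check m(u)-\check m(u')|\le\frac\Lambda d\sum_G|N_G(u)-N_G(u')| .
\]
Given $U$ and the sample, $\{N_G(\tU)-\theta|G|\}/\lambda$ is unbiased for $N_G(U)$. By \eqref{noise} its variance is at most $|G|d^2h^2$. Moving it to the nearest element of $\{0,\dots,|G|\}$ at most doubles the error. Evaluate $\check m$ at these estimated counts. This gives a function of $\tU$ and the sample that is within $2\Lambda(2^{n_0}dh^2)^{1/2}$ of $\check m(U)$ in $L^2$. The sample is independent of $(U,\tU)$, so no such function predicts $m(U)$ better than $m_h(\tU)$. Thus
\[
\kappa(h)^{1/2}\le\epsilon^{1/2}+2\Lambda(2^{n_0}dh^2)^{1/2}
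\]
throughout $\cM$, which proves (b). \qed

\subsection{Proof of Theorem \ref{bochner}}

\begin{lemma}\label{newman}
Let $U$ be MTP$_2$ and let $f$ be 1-Lipschitz. Then $\Var f(U)\le\Var\bar U$. Moreover, $g(u)=f(u)+\bar u$ satisfies $Ee^{t(g-Eg)}\le Ee^{2t(\bar U-E\bar U)}$ for all real $t$.
\end{lemma}
\begin{proof}
Both $g$ and $g'=\bar u-f$ are increasing. So $\Var\bar U-\Var f=\Cov(g,g')\ge0$. The functions $e^{tg}$ and $e^{tg'}$ are monotone in the same direction, whence
\[
Ee^{2t(\bar U-E\bar U)}\ge Ee^{t(g-Eg)}\,Ee^{t(g'-Eg')} .
\]
The last factor is at least 1 by Jensen's inequality.
\end{proof}

Let $Y=\bar U-(|\tU|_1/d-\theta)/\lambda$. Given $U$, this is a sum of $d$ independent centred terms, each with range $1/(d\lambda)$.

(i) Apply Lemma \ref{newman} to the law of $U$ given $\tU$. With \eqref{noise}, this gives
\[
\kappa(h)\le E\Var(\bar U\mid\tU)\le EY^2\le dh^2 .
\]

(ii) Let $Q$ attain $H(P)$, and first take all expectations with $U\sim Q$. For $dh\ge1/2$ we have $\lambda\ge\tanh(1)/(2dh)$, so Hoeffding's lemma gives $Ee^{tY}\le e^{t^2dh^2}$. Put $\xi=\bar U-E(\bar U\mid\tU)=Y-E(Y\mid\tU)$. The Cauchy--Schwarz and Jensen inequalities give $Ee^{t\xi}\le e^{4t^2dh^2}$.

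Let $\Gamma=m(U)-E\{m(U)\mid\tU\}$ and $g=m+\bar u$. Then $\Gamma=\{g-E(g\mid\tU)\}-\xi$. By the Cauchy--Schwarz inequality and Lemma \ref{newman}, applied conditionally,
\[
Ee^{t\Gamma}\le(Ee^{4t\xi}\,Ee^{-2t\xi})^{1/2}\le e^{40t^2dh^2}.
\]
Integrating against a Gaussian law for $t$ yields $E\exp\{\Gamma^2/(320dh^2)\}\le\sqrt2$. The laws of $(U,\tU)$ under $P$ and $Q$ have relative entropy $H(P)$. The variational inequality $E_P\varphi\le\KL(P\|Q)+\log E_Qe^\varphi$ now gives $E_P\Gamma^2\le320dh^2\{H(P)+1\}$. Finally, $\kappa(h)\le E_P\Gamma^2$, because $\Gamma$ is $m(U)$ minus a function of $\tU$. \qed

\subsection{The sequential sampler}

Let $Q$ be a law on $\{0,1\}^N$ whose one-coordinate conditional probabilities all lie in $[\alpha,1-\alpha]$. Let $\phi_j$ be the conditional probability that coordinate $j$ is 1, given the earlier ones. With independent uniform \emph{seeds} $W_1,\dots,W_N$ on $[0,1]$, set
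\begin{equation}\label{sampler}
V_j=I\{W_j>1-\phi_j(V_{<j})\}.
\end{equation}
Then $V\sim Q$. Given $V$, the seeds are independent, and $W_j$ is uniform on $(1-\phi_j,1]$ if $V_j=1$ and on $[0,1-\phi_j]$ otherwise. Recoding coordinate $j$ amounts to replacing $W_j$ by $1-W_j$.

Let $V^{j,a}$ be the output when coordinate $j$ is forced to equal $a$ and the other seeds are kept. Put $\Delta_jg=g(V^{j,1})-g(V^{j,0})$. We regard the seeds as sequences of fair binary digits. The \emph{influence} of a digit on a $\{0,1\}$-valued function is the probability that flipping the digit changes the function.

\begin{lemma}\label{seeds}
\leavevmode
\begin{itemize}
\item[(i)] If $g$ is $\{0,1\}$-valued, the $r$th digit of $W_j$ has influence at most $2^{1-r}E|\Delta_jg|$ on $g(V)$.
\item[(ii)] If $Q$ is MTP$_2$, then $V^{j,1}\ge V^{j,0}$, and every increasing $g$ satisfies
\[
E\Delta_jg\le\frac2\alpha E\Cov\{g(V),V_j\mid V_{<j}\}\le\frac2\alpha\Cov\{g(V),V_j\}.
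\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The flip changes $V_j$ only if $W_j$ is within $2^{-r}$ of $1-\phi_j$. Neither $\phi_j$ nor $\Delta_jg$ depends on $W_j$.

(ii) The marginals of $Q$ are MTP$_2$, so each $\phi_j$ is increasing. Induction gives $V^{j,1}\ge V^{j,0}$, and shows in the same way that $E\{g(V)\mid V_{<j}\}$ is increasing. Now
\[
E(\Delta_jg\mid W_{<j})=\frac{\Cov\{g(V),V_j\mid V_{<j}\}}{\phi_j(1-\phi_j)},
\]
and the denominator is at least $\alpha/2$. The last inequality follows from the law of total covariance and the FKG inequality.
\end{proof}

Let $F$ be a $\{0,1\}$-valued function of the digits, with influences $I_b$ summing to $I$. Its Walsh coefficients satisfy $\sum_{S\ni b}\hat F(S)^2=I_b/4$. Hypercontractivity gives $\sum_{S\ni b,|S|\le s}\hat F(S)^2\le3^sI_b^{3/2}$ \cite[Chapter 9]{OD}. So if $\mathcal B$ contains every digit of influence above $\tau$, we obtain Friedgut's inequality \cite{Fr}: for all $s\ge1$,
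\begin{equation}\label{friedgut}
E\{F-E(F\mid\mathcal B)\}^2\le I/s+3^s\sqrt\tau\,I .
\end{equation}

\subsection{Proof of Theorem \ref{rates}}

Part (i), and sufficiency in part (ii), follow from Proposition \ref{risk} and Theorem \ref{bochner}.

\smallskip\noindent\emph{Lower bounds.}
Let $P$ be uniform on at least $2n$ cells at mutual distance at least $\delta$. Give $m$ independent random values $\pm\delta/2$ on these cells, extend it with $\|m\|_*\le1$, and let $X=m(U)$. At least half of these cells are unobserved. So every estimator has $L^1$ risk at least $\delta/4$, even if $P$ is known.

For (iii), take the whole cube with $d=\lceil\log_2n\rceil+1$ and $\delta=1/d$. For (ii), suppose that $H_n\ge a\log n$ along a subsequence. Take $d=\lfloor(1+a)\log_2n\rfloor$, and fix $\delta\in(0,1/2)$ with binary entropy below $a/(2+2a)$. For large $n$, greedy packing gives $2n$ cells at mutual distance at least $\delta$. Comparison with the uniform law gives $H(P)\le d\log2-\log(2n)\le a\log n$.

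\smallskip\noindent\emph{Upper bound in (iii).}
We may take $n$ large. Let $N=\lceil\log^2n\rceil$, and draw coordinates $J_1,\dots,J_N$ independently and uniformly. Let $V_j$ be $U_{J_j}$ flipped with probability $1/4$. Conditional laws below are taken given these coordinates, and outer expectations also average over them. The pair $(U,V)$ is MTP$_2$, and \eqref{sampler} applies to $V$ with $\alpha=1/4$.

Estimating $\bar U$ by $2j^{-1}\sum_{i\le j}V_i-1/2$ gives $E\Var(\bar U\mid V_{\le j})\le1/j$. Put $m_N=E\{m(U)\mid V\}$ and $y=E(\bar U\mid V)$. By Lemma \ref{newman},
\begin{equation}\label{mN}
E|m(U)-m_N|\le N^{-1/2}.
\end{equation}
Increasing $V$ multiplies the posterior of $U$ by an increasing function. By the FKG inequality, $y\pm m_N$ are therefore increasing in $V$, and $|\Delta_jm_N|\le\Delta_jy$. Averaging over $J_j$ gives
\[
E\Cov(y,V_j\mid V_{<j})=\tfrac12E\Var(\bar U\mid V_{<j}).
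\]
Lemma \ref{seeds}(ii) now yields $\sum_jE|\Delta_jm_N|\le C\log N$.

Let $F_t=I(m_N>t)$, with total influence $I_t$. Since $\int|\Delta_jF_t|\,dt=|\Delta_jm_N|$, Lemma \ref{seeds}(i) gives $E\int_{-1}^1I_t\,dt\le C\log N$. Project $F_t$ on the polynomials of degree at most $s$ in the first $N$ digits of each seed, and threshold at $1/2$. The result differs from $F_t$ with probability at most $I_t/s+N2^{1-N}$.

Let $\mathcal G$ consist of the functions $-1+(2/N)\sum_{a=1}^NG_a$, where each $G_a$ is a $\{0,1\}$-valued polynomial threshold function of degree at most $s$ in these $N^2$ digits. Use the levels $t_a=-1+2(a-x)/N$ and average over $x\in(0,1)$. This shows that
\begin{equation}\label{net}
E\min_{g\in\mathcal G}E_W|g(W)-m_N|\le C\Big(\frac{\log N}s+\frac1N\Big).
\end{equation}
The threshold functions have VC dimension at most $(N^2+1)^s$, so Sauer's lemma gives $\log|\mathcal G|\le N^{3s+3}$. Take $s=\lfloor\log n/(6\log N)\rfloor$. Then $\log|\mathcal G|\le N^3\sqrt n$.

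Because $P$ is known, we can simulate $V$ from each $U_i$, and then seeds $W^{(i)}$ from their law given $V$. We have $E(X\mid W)=m_N$. Following \cite{Ya}, let $\hat g\in\mathcal G$ minimize
\[
\Psi(g)=\max_\sigma\Big|\frac1n\sum_iX_i\sigma(W^{(i)})-E_W(g\sigma)\Big|,
\]
where $\sigma$ ranges over the signs of differences of two members of $\mathcal G$. For every $g\in\mathcal G$ we have $E_W|\hat g-g|\le\Psi(\hat g)+\Psi(g)\le2\Psi(g)$. By Hoeffding's inequality, $E|\hat g-m_N|$ is thus at most three times the bound \eqref{net}, plus $C(\log|\mathcal G|/n)^{1/2}$. Set $\check m(u)=E\{\hat g(W)\mid U=u\}$. Jensen's inequality and \eqref{mN} complete the proof. \qed

\subsection{Proof of Theorem \ref{fd}}

\noindent\textbf{Part (i).}
\emph{Step 1: reductions.} Let $c_{ij}=|\Cov_P(U_i,U_j)|+|\Cov_{P'}(U_i,U_j)|$. Delete the coordinates with $\sum_jc_{ij}>8\chi/\epsilon$. There are at most $\epsilon d/4$ of them. In both laws, flip each remaining coordinate independently with probability $\alpha=\epsilon/8$. These operations preserve total positivity and the closeness of marginals, and together they account for at most $\epsilon/2$ of $T(P,P')$.

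Keep the notation $P,P',c_{ij}$ for the new laws. Their conditional probabilities lie in $[\alpha,1-\alpha]$, and $\sum_jc_{ij}\le C_0:=1+8\chi/\epsilon$ for all $i$. Generate $V\sim P$ and $V'\sim P'$ by \eqref{sampler} from the same seeds. It suffices to prove that $\Pr(V_i\ne V_i')\le\epsilon/2$ for each $i$.

\emph{Step 2: each variable depends on few seeds.} Let $\cN_i(\tau)=\{i\}\cup\{j:c_{ij}>\tau\}$. This set has at most $1+C_0/\tau$ elements. Apply Lemma \ref{seeds} to $V_i$, in the coding that makes $P$ MTP$_2$. The total influence is at most $4C_0/\alpha$, and the digits of seeds outside $\cN_i(\tau)$ have influence at most $2\tau/\alpha$. By \eqref{friedgut},
\begin{equation}\label{local}
\|V_i-E(V_i\mid W_{\cN_i(\tau)})\|_2\le\omega(\tau),
\end{equation}
where $\omega$ depends only on $\epsilon$ and $\chi$, and $\omega(\tau)\to0$ as $\tau\to0$. This holds for either law and for any order of sampling.

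\emph{Step 3: each conditional probability depends on few variables.} Let $J=\cN_i(\tau)\cap\{1,\dots,i-1\}$ and $\psi_i^\tau=E(V_i\mid V_J)$. We claim that
\begin{equation}\label{markov}
\|\phi_i-\psi_i^\tau\|_2\le\omega(\tau).
\end{equation}
The claim concerns only the law of $V$, so we may change the order of sampling. Sample $J$ first, then the rest of $\{1,\dots,i-1\}$, then $i$. In \eqref{local} the conditional expectation becomes $E(V_i\mid W_J,W_i)$. Integrating out $W_i$ turns $V_i$ into $\phi_i$, and turns $E(V_i\mid W_J,W_i)$ into $E(V_i\mid W_J)=\psi_i^\tau$. Jensen's inequality gives \eqref{markov}.

\emph{Step 4: transfer to the second law.} Return to the original order and fix $i$. Choose $\tau$ with $4\omega(\tau)^2\le\epsilon/8$, and put $\cN=\cN_i(\tau)$. Rounding in \eqref{local} gives a $\{0,1\}$-valued $F$ with
\[
\Pr\{V_i\ne F(W_\cN)\}\le\epsilon/8 .
\]
This is a statement about the law of $(V_i,W_\cN)$. We show that $(V_i',W_\cN)$ has nearly the same law.

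The law of $(V_i,W_\cN)$ is obtained by drawing $V$ and then drawing each $W_j$ uniformly on the interval determined by $V_j$ and $\phi_j$. Modify this construction by using $\psi_j^{\tau'}$ in place of $\phi_j$. The two intervals are nested and have length at least $\alpha$. So, by \eqref{markov}, the law changes in total variation by at most $(1+C_0/\tau)\omega(\tau')/\alpha$. Choose $\tau'$ to make this at most $\epsilon/16$. Modify the construction for $P'$ in the same way.

Each modified law is determined by the marginal on $\bigcup_{j\in\cN}\cN_j(\tau')$. This set is the same for $P$ and $P'$, and it has at most $k=\lceil(1+C_0/\tau)(1+C_0/\tau')\rceil$ elements. All cells of these marginals have probability at least $\alpha^k$. The two versions of $\psi_j^{\tau'}$ therefore differ by at most $2\delta\alpha^{-k}$, and the two modified laws differ by at most $\delta+2k\delta\alpha^{-k-1}$. Choose $\delta$ to make this at most $\epsilon/8$.

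The laws of $(V_i,W_\cN)$ and $(V_i',W_\cN)$ are now within $\epsilon/4$. Hence $\Pr\{V_i'\ne F(W_\cN)\}\le3\epsilon/8$, and $\Pr(V_i\ne V_i')\le\epsilon/2$.

\medskip\noindent\textbf{Part (ii).}
Constants in this part depend on $\epsilon$ and $\chi$. Let $Q_1,\dots,Q_M$ be the components and $f_a=E_{Q_a}f$. By Lemma \ref{newman}, $\Var_{Q_a}f\le\chi/d$. Call $a,b$ \emph{separated} if $|f_a-f_b|>\epsilon/2$. In that case $T(Q_a,Q_b)>\epsilon/2$.

Fix a separated pair. After any $\epsilon d/4$ or fewer coordinates are deleted, the two marginals have susceptibility at most $2\chi$ and transport distance above $\epsilon/4$. Let $k_0,\delta$ be given by part (i) for $\epsilon/4$ and $2\chi$. Repeated use of part (i) gives events $E_1,\dots,E_r$, with $r\ge\epsilon d/(4k_0)$, such that $Q_a(E_t)-Q_b(E_t)>\delta$. These events depend on disjoint sets of at most $k_0$ coordinates.

The average of their indicators is $(d/r)$-Lipschitz. By Lemma \ref{newman}, its variance is at most $C/d$ under both laws. The average of $\nu$ indicators sampled with replacement approximates it with mean squared error at most $1/\nu$. Fix a sample for which this error is at most $2/\nu$ under both laws. Comparing the sampled average with the midpoint of the two means gives a test between $Q_a$ and $Q_b$. It reads at most $\nu k_0$ coordinates, and by Chebyshev's inequality its errors are at most $C(1/\nu+1/d)$.

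Run such a test for every separated pair. Let $g=f_b$, where $b$ is the first index that wins all its tests, and let $g=0$ if there is none. Under $Q_a$, the index $a$ wins all its tests except with probability $CM(1/\nu+1/d)$. When it does, the selected index is not separated from $a$. Therefore
\[
\|f-g\|_{L^2(Q_a)}\le(\chi/d)^{1/2}+\epsilon/2+C\{M(1/\nu+1/d)\}^{1/2}.
\]
This is at most $\epsilon$ once $\nu$ and $d$ exceed a number $d_0(\epsilon,\chi,M)$. The function $g$ reads at most $M^2\nu k_0$ coordinates. For $d\le d_0$, take $g=f$. \qed

\subsection{Proof of Theorem \ref{mcr}}

We use two standard bounds. First, $\cL(f)-\cL(D)$ is the mean relative entropy between the true and fitted class probabilities. Pinsker's inequality gives
\begin{equation}\label{calib}
R(f)-R^*\le[2\{\cL(f)-\cL(D)\}]^{1/2}.
\end{equation}
Second, consider $J$ features of the form $z_j\varphi(u)$ with $|\varphi|\le1$, and a fixed weight $w(u)>0$. Let $\hat f$ minimize the weighted empirical loss over combinations of the features with $\ell_1$ norm at most $\Lambda$. Then
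\begin{equation}\label{rad}
E\{w\,l(\hat f,L)\}-\min_fE\{w\,l(f,L)\}\le C\Lambda\{Ew^2\,\log(2J)/n\}^{1/2}.
\end{equation}
Indeed, $l-\log2$ is 1-Lipschitz and vanishes at 0. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} bound the left side by
\[
C\Lambda\,E\max\Big|\frac1n\sum_i\varepsilon_iw(U_i)\varphi(U_i)Z_{ij}\Big|,
\]
with random signs $\varepsilon_i$ and the maximum over features. By (C1), each $\varepsilon_iZ_{ij}$ is sub-Gaussian with variance factor 2 given $(U_i,L_i)$. The sub-Gaussian maximal inequality gives \eqref{rad}.

\smallskip
(i) By (C2), $P\le(1+e^B)P_\ell$ for both $\ell$, so $H(P)\le\log(1+e^B)$. Write $D=b(u)^\top z$, where $\sum_j\|b_j\|_*\le2B$. Let $b_h(v)=E\{b(U)\mid\tU=v\}$, so that $|b_h(v)|_1\le2B$. We have $dh\ge1/2$ and $E(Z_j^2\mid U,\tU)\le2$. Theorem \ref{bochner}(ii) and the triangle inequality give
\[
E\{b_h(\tU)^\top Z-D\}^2\le Cdh^2 .
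\]
The function $D$ is also the log odds given $(Z,U,\tU)$, and $l''\le1/4$. Hence $\cL\{b_h(\tU)^\top Z\}-\cL(D)\le Cdh^2$.

Weighting by $w(\cdot,v)$ is the same as conditioning on $\tU=v$. Apply \eqref{rad} for each $v$ and average with Lemma \ref{weights}. By convexity of $l$,
\[
E\cL(\hat D_1)-\cL(D)\le Cdh^2+Cn_p^{-1/2}e^{1/(8dh^2)}\le C/\log n_p .
\]
Now use \eqref{calib}.

\smallskip
(ii) Let $\eta'=g+A^\top u$ attain $\zeta$, and let $D'=\eta'+\sum_j\beta_jz_j$. Given $U=u$, the function $D'$ is the posterior log odds for the prior log odds $\eta'(u)$ and the true laws of $Z$. By the chain rule, the mean relative entropy between the two posteriors is at most that between the two priors. Thus $\cL(D')-\cL(D)\le\zeta$.

The law $P$ has at most $2M$ components. By Theorem \ref{fd}(ii), each $f$ among $g,\beta_0,\dots,\beta_p$ is within $\epsilon'\|f\|_*$ in $L^2(P)$ of a function of $k$ coordinates bounded by $\|f\|_*$. These replacements increase $\cL(D')$ by at most $3B\epsilon'$. Expanding indicators of cells shows that each replacement has monomial coefficients of $\ell_1$ norm at most $3^k\|f\|_*$. The resulting function is therefore feasible for $\hat D_2$. Apply \eqref{rad} with $w=1$ and $J\le(p+1)(d+1)^k$ to get
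\[
E\cL(\hat D_2)-\cL(D)\le\zeta+3B\epsilon'+C3^kB\{k\log(p+d)/n\}^{1/2}.
\]
Choose $\epsilon'$, and then $n/\log(p+d)$, so that the last two terms sum to at most $\epsilon^2/2$. Then \eqref{calib} completes the proof. \qed

\subsection{Proof of Proposition \ref{neg}}

(i) Code the variables as $\pm1$ and let $d=4r$. Take $r$ independent fair signs and $r$ independent triples. In class 1 the triples have law $q_+$ and in class 2 they have law $q_-$, where
\[
q_\pm(x)=\tfrac18\big\{1+\tfrac12(x_1x_2+x_1x_3+x_2x_3)\pm\tfrac14x_1x_2x_3\big\}.
\]
Given $x_3$, this is proportional to $1+ax_1x_2\pm(x_1+x_2)/2$ with $a\ge1/4$. The MTP$_2$ inequality for this pair reads $(1+a)^2-1\ge(1-a)^2$, which holds. The laws are strictly positive, so these pairwise inequalities imply MTP$_2$. The susceptibility is at most 1. The function $(2d)^{-1}\sum x_1x_2x_3$, summed over triples, is 1-Lipschitz, and its two means differ by $1/16$.

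Permute the coordinates uniformly at random, in the same way for both classes. Condition on the training labels, and list the training points and the new point as the $n+1$ rows of a matrix. Under the two possible labels of the new point, a triple of columns has two possible densities with respect to the uniform law. Their difference $\psi$ is symmetric in the three columns. It has mean zero in each column when the other two are fixed, and
\[
\|\psi\|_2^2=\tfrac14\big(1+\tfrac34+\tfrac1{16}\big)^n\le2^n .
\]

Switch the triples from one hypothesis to the other, one at a time. In each step, first shuffle the current triple among the $r$ fair columns. Adding the other columns and shuffling again cannot increase total variation. After the first shuffle, the difference of densities is the average of $\binom{r+3}3$ orthogonal copies of $\psi$. So the total variation distance between the two hypotheses is at most
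\[
\frac r2\,2^{n/2}\binom{r+3}3^{-1/2}\le(6\cdot2^n/d)^{1/2}.
\]
The average error is at least half of one minus this distance, which gives the claim.

\smallskip
(ii) Take a $b$-ary tree of depth $2r$. For $P$, attach independent $N(0,1/r)$ variables to the vertices at depths $2,4,\dots,2r$. For $P'$, use depths $1,3,\dots,2r-1$. Let $\xi_x$ be the sum along the path to a leaf $x$. Given these sums, each leaf carries $b$ independent Bernoulli variables with mean $\Phi(\xi_x)$, where $\Phi$ is the standard normal distribution function. The joint density of the partial sums and the binary variables is a product of MTP$_2$ factors. So $P$ and $P'$ are MTP$_2$.

The two covariance matrices of $\xi$ differ by at most $1/r$ in each entry. A cell probability of $k$ variables has the form $E\prod\Phi(\pm\xi_x)$, and the integrand has second partial derivatives bounded by 1. Gaussian interpolation shows that its two values differ by at most $k^2/r$. Fix $r\ge2^kk^2/\delta$. Then the marginals of order $k$ are within $\delta$ for every $b$.

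Give the leaves the uniform measure, with $L^2$ norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection on the martingale differences of the tree at depths $2,4,\dots,2r$. The contribution of depth $t$ to $\xi$ differs from a martingale difference at depth $t$ by a term of mean square $1/(rb)$. As $b\to\infty$, it follows that $E\|\Pi\xi\|$ tends to 1 under $P$ and to 0 under $P'$.

Let $\hat\xi_x(u)$ be $\Phi^{-1}$ of the average at leaf $x$, truncated to $[-3,3]$. Under both laws, $E\|\hat\xi-\xi\|^2\to E(|G|-3)_+^2<0.01$, where $G\sim N(0,1)$. For large $b$, the two means of $f=\|\Pi\hat\xi\|$ thus differ by at least $1/2$. The truncated function is bounded and Lipschitz, so $|f(u)-f(v)|\le C\rho(u,v)^{1/2}$ with an absolute constant $C$. Jensen's inequality gives $T(P,P')\ge1/(4C^2)$. \qed

\end{document}
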